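\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cqfd}{\mbox{}\hfill\rule{.8em}{1.8ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{On the smoothed complexity of dynamic clustering for intervals and hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small random perturbation of the data makes the $K$-means algorithm stop in polynomial time from every initialization. We show that this fails for the dynamic clustering of interval data with coordinate-wise Hausdorff distances, whether they are summed or squared and summed. With $k$ variables and at most $k^2$ objects, the perturbed data can have, with overwhelming probability, a run of $2^{\Omega(k)}$ iterations. The first case contains the usual $K$-medians algorithm with the city-block distance. For this case we also give a remedy: with the lower median in place of the usual median, the smoothed complexity is polynomial.
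\end{abstract}

\section{Introduction}
In cluster analysis, a dynamic clustering algorithm (Diday and Simon, 1976) improves a partition by repeating two steps:
\begin{itemize}
\item[-] a representation step, which computes a central object, or prototype, for each cluster,
\item[-] an allocation step, which sends each object to the nearest prototype.
\end{itemize}

For interval-valued data, the objects are products of $k$ intervals, called hypercubes. Chavent and Saracco (2008) describe the prototypes attached to several distances, and show how to compute the one attached to the squared Hausdorff distance. They point out that exact prototypes make the clustering criterion decrease. The algorithm therefore stops, and the present paper asks how soon.

Worst-case bounds say little on this question, since even $K$-means can need exponentially many iterations. The accepted explanation of its speed is the smoothed analysis of Spielman and Teng (2004): after a Gaussian perturbation of size $\sigma$, its longest run has an expected length polynomial in the size of the data and in $1/\sigma$ (Arthur, Manthey and R\"oglin, 2011). This covers the $L_2$ combination of $L_2$ distances between intervals. We settle the two other additive criteria treated by Chavent and Saracco.
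\begin{itemize}
\item For the $L_2$ combination of Hausdorff distances, the smoothed complexity is at least exponential in $k$. All prototypes along the long run are unique, so no rule for breaking ties can help.
\item For the $L_1$ combination of Hausdorff distances, with the usual median, it is also at least exponential in $k$.
\item For the same criterion with the lower median, it is polynomial.
\end{itemize}
The last two statements are equally statements on the $K$-medians algorithm for ordinary data with the city-block distance. Whether this algorithm has polynomial smoothed complexity thus depends on how the median of an even sample is defined.

Section \ref{sec:def} fixes the model and section \ref{sec:known} reviews earlier work. The lower bounds are proved in section \ref{sec:main} and the upper bounds in section \ref{sec:upper}. Section \ref{sec:conclu} discusses their scope, and a lemma on random subset sums is proved in the Appendix.

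\section{Dynamic clustering of perturbed hypercubes} \label{sec:def}

We identify an interval with the point $(m,l)$ formed by its midpoint and its half-length. The Hausdorff distance between two intervals is then
$$
d\big((m,l),(\mu,\lambda)\big)=|m-\mu|+|l-\lambda| .
$$
For hypercubes $x=(x^1,\dots,x^k)$ and $c=(c^1,\dots,c^k)$, and for $p=1,2$, put
\begin{equation}
D_p(x,c)=\sum_{j=1}^k d(x^j,c^j)^p .
\end{equation}
The criterion is the sum, over the $n$ objects $x$, of $D_p(x,c)$, where $c$ is the prototype of the cluster of $x$. We call it the $L_p$ combination of Hausdorff distances. The prototype of a cluster $C$ minimizes $\sum_{x\in C}D_p(x,c)$, and is found variable by variable.

For $p=1$, $D_1$ is the city-block distance on $\R^{2k}$, and each of the $2k$ coordinates of the prototype is a median. For an even number of values, two conventions are in use:
\begin{itemize}
\item[-] the {\it usual median} is the average of the two middle values,
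\item[-] the {\it lower median} is the smaller of them.
\end{itemize}

The algorithm starts from a partition into $K\le n$ clusters. An object changes cluster only if some prototype is strictly nearer than its own, and a cluster which becomes empty is removed. An {\it iteration} is a representation step followed by an allocation step which changes the partition. We denote by $T$ the largest number of iterations, over all initial partitions.

In the smoothed model, $n$ hypercubes contained in $[0,1]^k$ are given. An independent $\mathcal N(0,\sigma^2)$ variable is added to each midpoint and each half-length, and a negative half-length is replaced by its absolute value. Equivalently, the bounds receive independent $\mathcal N(0,2\sigma^2)$ errors and are exchanged if they cross. The {\it smoothed complexity} is the supremum of $\E\,T$ over the unperturbed data.

\section{Existing results on the number of iterations} \label{sec:known}

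\subsection{$L_2$ combination of $L_2$ distances}
With squared Euclidean distances, as in De Carvalho, Brito and Bock (2006), dynamic clustering is $K$-means in $\R^{2k}$. Its worst-case number of iterations is superpolynomial (Arthur and Vassilvitskii, 2006), and exponential already in the plane (Vattani, 2011). For Gaussian perturbations of points, Arthur, Manthey and R\"oglin (2011) prove a polynomial bound in expectation, with arbitrary initial centers. Weaker smoothed upper bounds have been obtained for Bregman divergences (Manthey and R\"oglin, 2013) and for the Hartigan--Wong method (Manthey and van Rhijn, 2023).

\subsection{Combinations of Hausdorff distances}
The algorithm for $p=1$ is that of Chavent and Lechevallier (2002), and the representation step for $p=2$ is due to Chavent and Saracco (2008). We know of no earlier polynomial smoothed upper bound for either algorithm. Nor do we know of a superpolynomial smoothed lower bound for any algorithm of $K$-means type.

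\subsection{Other local search methods}
Superpolynomial smoothed lower bounds exist for policy iteration (Christ and Yannakakis, 2023) and for the 3-FLIP algorithm for Max-Cut (Michel and Scott, 2024). We borrow an idea from the latter paper: by a theorem of Lueker (1998), subset sums of the noise can produce prescribed, exponentially small gains, and these can drive a binary counter. Michel and Scott choose the improving move at each step. Here there is no such choice, since all objects move at once to their nearest prototypes. The order of the moves has to be enforced by the prototypes themselves.

\section{Main result} \label{sec:main}

\begin{theorem} \label{th:main}
Consider either the $L_1$ combination of Hausdorff distances with the usual median, or the $L_2$ combination of Hausdorff distances. There are constants $\gamma>0$ and $k_0$ with the following property. For every $k\ge k_0$ and every $0<\sigma\le k^{-4}$, there are $n\le k^2$ hypercubes in $[0,1]^k$ and a number of clusters $K\le k$ such that, after perturbation,
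$$
\Prob\big(T\ge 2^{\gamma k}\big)\ \ge\ 1-e^{-\gamma k}.
$$
Along the iterations which give this bound, every object has a unique nearest prototype. For $p=2$, every cluster also has a unique prototype.
\end{theorem}

With $\sigma=k^{-4}$, this excludes any bound polynomial in $n$, $k$, $K$ and $1/\sigma$.

We first give conditions under which the algorithm runs a binary counter (section \ref{sec:counter}). They prescribe certain distances with exponential accuracy, which is recovered from the noise through the initial partition (section \ref{sec:switch}). The data for $p=1$ and $p=2$ are built in sections \ref{sec:p1} and \ref{sec:p2}.

\subsection{A counter} \label{sec:counter}

Fix $h\ge1$. A counter has {\it levels} $i=0,\dots,h$. Level $i$ has six clusters $(i,r)$ and six objects $[i,r]$, called {\it tokens}, where $r\in\Z/6\Z$. To the cluster $A=(i,r)$ we associate a cyclic {\it list} of six distinct tokens:
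$$
y_s(A)=[\nu(i,s),\,r+s],\qquad
\nu(i,s)=\left\{\begin{array}{ll}
i & \mbox{for } s=0,2,4,\\
\max(i-1,0) & \mbox{for } s=1,3,\\
\min(i+1,h) & \mbox{for } s=5.
\end{array}\right.
$$
Here $s\in\Z/6\Z$, and we write $y_s$ when $A$ is clear. We use two disjoint copies of the counter, so that $K=12(h+1)$. The cluster which corresponds to $A$ in the other copy is its {\it twin} $A'$. Each token belongs to at most seven lists.

Every object other than a token will be attached to one cluster. We say that $A$ is in {\it state} $s$ if it consists of its attached objects and of $y_s(A)$. Its prototype is then denoted by $c(A,s)$. Given a reference value $D^0(y)$ for each token $y$, the {\it excess} of $y$ is
$$
e(y;A,s)=D_p\big(y,c(A,s)\big)-D^0(y).
$$
Let $\eps>0$ and $\eps_i=8^i\eps$, and consider the following numbers:
\begin{equation} \label{eq:table}
\begin{array}{c|rrrrrr}
s & 0&1&2&3&4&5\\ \hline
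f_s & 106&101&100&95&94&116\\
g_s & 100&100&94&94&84&100\\
u_s=f_s-g_s & 6&1&6&1&10&16\\
v_s=f_{s+1}-g_s & 1&0&1&0&32&6
\end{array}
\end{equation}
For every cluster $A$, of level $i$, and every state $s$, we require:
\begin{itemize}
\item[(H1)] $|e(y_s;A,s)-u_s\eps_i|\le\eps_i/100$ and $|e(y_{s+1};A,s)-v_s\eps_i|\le\eps_i/100$,
\item[(H2)] every other token $y$, of level $i'$ in either copy, has $e(y;A,s)\ge11\eps_{i'}$,
\item[(H3)] every object attached to $A$ is strictly nearer to $c(A,s)$ than to $c(B,s')$, for all $B\ne A$ and all $s'$.
\end{itemize}

\begin{lemma} \label{lem:counter}
Under (H1)--(H3), the algorithm started with all clusters in state $0$ performs at least $2^h$ iterations, with no tie in these allocation steps.
\end{lemma}
{\it Proof: }
We define a schedule and check that the algorithm follows it. In the schedule, all clusters of level $i$ have the same state $s_i$, equal to $0$ at time $t=0$. Put
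$$
\mathcal T_i=\{6\cdot2^i w+2i-2\ :\ w=1,2,\dots\}.
$$
Between times $t$ and $t+1$, level $0$ always advances by one state. A level $i\ge1$ advances if and only if $t$ or $t-1$ belongs to $\mathcal T_{i-1}\cup\mathcal T_i$.

The elements of $\mathcal T_{i-1}$ are at least $6$ apart, and $\mathcal T_i$ is obtained by adding $2$ to every second one. So level $i\ge1$ passes through the states $0,1,2$ at consecutive times starting from each odd-numbered element of $\mathcal T_{i-1}$. It passes through $2,3,4,5,0$ starting from each even-numbered one. In particular, at every level, $s_i=4$ exactly when $t\in\mathcal T_i$, and $s_i=5$ exactly when $t-1\in\mathcal T_i$. For $t\le2^h$ we get $s_h\in\{0,1,2,3\}$ and, for $i<h$,
\begin{equation} \label{eq:regular}
s_i=4\ \Rightarrow\ s_{i+1}\in\{0,2\},\qquad s_i=5\ \Leftrightarrow\ s_{i+1}\in\{1,3\}.
\end{equation}
It follows that every token is held by exactly one cluster. Moreover, the levels which do not advance are those with $i\ge1$, $s_i\in\{0,2\}$ and $s_{i-1}\ne4$.

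Suppose that the partition agrees with the schedule at a time $t<2^h$. By (H3), the attached objects stay where they are. Let $y$ be a token of level $i$, and measure its excesses in units of $\eps_i$. Say that a cluster in state $s$ makes an {\it offer} to its token $y_{s+1}$, the value of the offer being the excess of this token. Each level makes at most one offer to $y$. By (H1), the possible offers are, up to an error of $0.08$:
\begin{itemize}
\item[-] $8$, from level $i+1$ in state $0$ or $2$,
\item[-] $4$, from level $i-1$ in state $4$,
\item[-] $0$, from level $i$ in state $1$ or $3$, and $6$, from level $i$ in state $5$,
\item[-] if $i=0$, also $1$, from level $0$ in state $0$ or $2$.
\end{itemize}
By (\ref{eq:regular}), the following table covers all cases.
\begin{center}
\begin{tabular}{cc|c|l}
\multicolumn{2}{c|}{cluster holding $y$} & excess & offers to $y$\\
level & state & there & \\ \hline
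$i\ge1$ & $0,2$ & $6$ & $4$ if $s_{i-1}=4$; possibly $8$\\
$i$ & $4$ & $10$ & $8$\\
$i+1$ & $1,3$ & $8$ & $6$\\
$i-1$ & $5$ & $2$ & $0$; possibly $8$\\
$i=0$ & $0,2$ & $6$ & $1$; possibly $8$\\
$i=0$ & $1,3$ & $1$ & $0$; possibly $8$
\end{tabular}
\end{center}
At every other cluster the excess is at least $11$, by (H2). So $y$ stays if it falls under the first row with $s_{i-1}\ne4$, and its level does not advance in that case. In all other cases it takes the first offer listed, which comes from a level that advances. Either way, $y$ ends in the cluster which holds it at time $t+1$ in the schedule. \cqfd

\subsection{Correcting the noise with switches} \label{sec:switch}

The next lemma, proved in the Appendix, is a multidimensional form of the theorem of Lueker (1998). We write $\|\cdot\|$ for the maximum norm.

\begin{lemma} \label{lem:sum}
For every integer $q\ge1$ and every $\kappa>0$, there is $\theta>0$ such that the following holds for large $N$. Take at least $N/2$ independent random vectors $V_j$ in $\R^q$, with $\Prob(V_j\in U)\ge\kappa\,{\rm vol}(U)$ for all Borel sets $U\subset[-2,2]^q$. Then, with probability at least $1-e^{-\theta N}$, every $z$ with $\|z\|\le\theta N$ admits a set of indices $I$ such that $\|z-\sum_{j\in I}V_j\|\le e^{-\theta N}$.
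\end{lemma}

We will use it with $q=24$ and an absolute constant $\kappa$. Put
$$
N=\lfloor k/4\rfloor,\qquad h=\lfloor N\min(\theta/4,1/50)\rfloor .
$$
Asymptotic notation refers to $N\to\infty$ and is uniform in $\sigma$. An event is {\it likely} if its probability is $1-e^{-\Omega(N)}$. For large $N$ we have $7K\le2N$.

Values before perturbation are called {\it nominal}. We will give nominal coordinates in $[-20N,20N]$. The map $(m,l)\mapsto(\frac12,\frac14)+(m,l)/(160N)$ turns them into subintervals of $[0,1]$ of half-length at least $1/8$, and does not affect the algorithm. In our units, the standard deviation of the noise is $\tau=160N\sigma\le N^{-3}$. Put
$$
\rho=\tau\sqrt N,\qquad \eps=8^{-h}\tau/N .
$$
Then $\eps_i\le\tau/N$ for all $i\le h$, and $e^{-\theta N}\tau\le\eps/N$ for large $N$. There will be $O(N^3)$ noise terms, so the event $\mathcal E$ that all have modulus at most $\rho$ is likely. On $\mathcal E$ no actual half-length becomes negative.

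The attached objects are of two kinds. Each cluster has some {\it private} objects. In addition, each pair of twins $(A,A')$ shares $2N$ {\it switches} $X_j^+,X_j^-$, for $j=1,\dots,N$. A {\it setting} $\omega\in\{+,-\}^N$ of the pair attaches $X_j^{\omega_j}$ to $A$ and $X_j^{-\omega_j}$ to $A'$. It has no effect on the prototypes of other pairs.

For each pair we will define a vector $Y(\omega)\in\R^{24}$, and declare at least $N/2$ indices $j$ {\it free}. We will check two properties.
\begin{itemize}
\item[(S1)] On $\mathcal E$, changing a free $\omega_j$ from $+$ to $-$ adds $\tau V_j$ to $Y$, whatever the other signs, and the $V_j$ satisfy the assumptions of Lemma \ref{lem:sum}.
\item[(S2)] It is likely that $\|Y(\omega)\|\le\theta N\tau/2$ for some $\omega$ whose free signs are all $+$.
\end{itemize}
By Lemma \ref{lem:sum}, it is then likely that any given target of norm $O(\tau)$ is within $\eps/N$ of some $Y(\omega)$. By a union bound, this is likely for all pairs together. No independence between pairs is needed.

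\subsection{$L_1$ combination of Hausdorff distances} \label{sec:p1}

The usual median of an even sample can move inside the median interval without improving the criterion. We use these moves to let a cluster signal which token it holds.

\medskip\noindent{\bf The data.}
We describe $2k$ scalar coordinates, grouped arbitrarily into pairs $(m,l)$. The private objects of a cluster are $P$, $Q$, and $N+1$ objects of type $Z$. Unless stated otherwise, the nominal value in any coordinate is
$$
-1 \mbox{ for } Z,\quad 0 \mbox{ for } P,\quad 1 \mbox{ for } Q,\quad 4 \mbox{ for tokens},\quad 20 \mbox{ for switches}.
$$
The exceptions occupy $7K+4N\le2k$ coordinates.
\begin{itemize}
\item One {\it gate} coordinate for each $(A,s)$. The object $Q$ of $A$ has value $12$, the token $y_s(A)$ has value $10$, and $y_{s+1}(A)$ has value $7$.
\item One {\it name} coordinate for each $A$. The values of the private objects of $A$, and of all switches of its pair, are increased by $30$. All tokens have value $40$.
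\item Four {\it switch} coordinates for each $j$, common to all clusters. In them, every $P$ has values $(20,20,0,0)$, every $Q$ has $(20,20,20,20)$, every $X_j^+$ has $(0,8,2,20)$ and every $X_j^-$ has $(8,0,20,2)$.
\end{itemize}

\noindent{\bf The prototypes.}
A cluster has $2N+4$ members, and its $N+1$ objects $Z$ are the lowest in every coordinate. The two middle objects are therefore the two lowest of the others. For $A$ in state $s$, they are as follows.
\begin{itemize}
\item[-] In the gates of $A$, they are $P$ and the token. The nominal median is $5$ in gate $(A,s)$, $7/2$ in gate $(A,s-1)$, and $2$ in the other four.
\item[-] In the switch coordinates of index $j$, if $A$ contains $X_j^+$, they are successively $\{X_j^+,y_s\}$, $\{X_j^+,y_s\}$, $\{P,X_j^+\}$ and $\{P,y_s\}$. The nominal medians are $(2,6,1,2)$. If $A$ contains $X_j^-$, exchange the first two coordinates and the last two, which gives $(6,2,2,1)$.
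\item[-] Elsewhere they are $P$ and $Q$. The nominal median is $30+1/2$ in the name coordinate of $A$, and $1/2$ otherwise.
\end{itemize}
The middle objects are separated from the others by at least $1$. On $\mathcal E$ they are thus unchanged by the perturbation, and every distance to a prototype is within $O(N\rho)=o(1)$ of its nominal value. Note that all nominal prototypes have the same sum of gate coordinates, and the same sum of name coordinates.

\medskip\noindent{\bf Condition (H3).}
Let $z$ be attached to $A$, and compare its nominal distances to $c(A,s)$ and $c(B,s')$.

In the gates, $P$ and $Z$ lie below all prototypes and the switches lie above, so the two distances receive equal contributions. The object $Q$ is at least as near to $c(A,s)$ in each gate.

The switch coordinates of index $j$ contribute equally, by symmetry, unless $z$ is a switch of index $j$. They then contribute $23$ if the cluster contains a switch of index $j$ with the sign of $z$, and $31$ otherwise. So they never favor $B$, and they favor $A$ by $8$ if $z$ is a switch and $B=A'$.

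In this last case the name coordinates contribute equally. In all other cases, $z$ is raised in the name coordinate of $A$ and not in that of $B$. These two coordinates then contribute at most $39$ to the first distance and $60$ to the second. Hence (H3) holds on $\mathcal E$, for all settings.

\medskip\noindent{\bf Condition (H2).}
For a coordinate $w$, put $\chi_w=-1$ if the nominal prototype of $A$ equals $6$ there, and $\chi_w=1$ otherwise. Let $y$ be a token and $c=c(A,s)$. The nominal value of $\sum_w\chi_w(y_w-c_w)$ depends only on $y$, and we take it as $D^0(y)$.

Each term of this sum is at least $1/2$, with one exception. If $y\notin\{y_s,y_{s+1}\}$, the term of the gate $(A,s)$ is $4-5=-1$. Such a token has excess $2+o(1)$ on $\mathcal E$, which gives (H2).

\medskip\noindent{\bf Condition (H1).}
Let $\xi_w(z)$ be the noise of object $z$ in coordinate $w$. For a token $y$, define
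$$
F_A(y)=\sum_w\chi_w\xi_w(y)-\frac12\sum_{(w,z)}\chi_w\xi_w(z),\qquad
G_A(y)=\frac12\sum_{w\in W}\chi_w\xi_w(y).
$$
The second sum runs over the pairs such that $z$ is an attached object of $A$ and a middle object in coordinate $w$. The set $W$ consists of the coordinates in which the token held by $A$ is a middle object. These index sets and the signs $\chi_w$ depend on the setting, but not on $s$. On $\mathcal E$ we therefore have
\begin{equation} \label{eq:FG}
e(y;A,s)=F_A(y)-G_A(y_s)\qquad\mbox{for } y\in\{y_s,y_{s+1}\}.
\end{equation}

Let $Y$ consist of the twelve numbers $F_A(y_s(A))$, $G_A(y_s(A))$ and of their analogues for $A'$. All indices are free. Let $\xi_1,\dots,\xi_4$ be the noise of $y$ in the switch coordinates of index $j$. Changing $\omega_j$ from $+$ to $-$ adds
$$
2(\xi_2-\xi_1)+\zeta \ \mbox{ to } F_A(y),\qquad \xi_2-\xi_1+\tfrac12(\xi_3-\xi_4)\ \mbox{ to } G_A(y),
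$$
where $\zeta$ is a linear form in the noise of $P$ and $X_j^\pm$ in these four coordinates. For $A'$ the signs are reversed.

The two forms in $\xi_1,\dots,\xi_4$ are linearly independent, and the twelve tokens of $A$ and $A'$ are distinct. So $V_j$ has a fixed nondegenerate Gaussian law on $\R^{24}$. Different indices use different coordinates, which proves (S1). For the setting $(+,\dots,+)$, the entries of $Y$ are centered Gaussian variables of variance $O(N\tau^2)$, which proves (S2).

It is thus likely that some settings give
$$
|F_A(y_s)-f_s\eps_i|\le\eps/N,\qquad |G_A(y_s)-g_s\eps_i|\le\eps/N
$$
for all $s$ and all clusters $A$, where $i$ is the level of $A$. Then (H1) follows from (\ref{eq:table}) and (\ref{eq:FG}).

\subsection{$L_2$ combination of Hausdorff distances} \label{sec:p2}

The squared Hausdorff distance is not differentiable, and a central interval can remain fixed when its cluster changes. We arrange that one token, and only one, moves it by an exponentially small amount.

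\medskip\noindent{\bf The data.}
Put $L=10N$ and $M=10^5$. The private objects of a cluster are $P$, $Q$ and $Z$, so that it has $N+4$ members. Unless stated otherwise, the nominal position $(m,l)$ in any variable is
$$
(0,L) \mbox{ for } P,\qquad (L,0) \mbox{ for } Q,\qquad (-L/2,-L/2) \mbox{ for } Z,
$$
and $(0,0)$ for tokens and switches. The exceptions occupy $7K+2N\le k$ variables.
\begin{itemize}
\item One {\it gate} variable for each $(A,s)$. The object $Q$ of $A$ is at $(2L-2N-M,0)$, and all switches of its pair are at $(1,1)$. The token $y_s(A)$ is at $\frac M2(1,1)$, and $y_{s+1}(A)$ is at $\frac{M-1}2(1,1)$.
\item One {\it name} variable for each $A$. The private objects of $A$, all switches of its pair and the six tokens of its list are translated by $(1,0)$.
\item Two {\it switch} variables $(j,+)$ and $(j,-)$ for each $j$, common to all clusters. In variable $(j,\pm)$, every $X_j^\pm$ is at $(1,L)$, every $X_j^\mp$ is at $(-1,L)$, every $P$ is at $(0,0)$ and every token is at $(0,1)$.
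\end{itemize}
We add small offsets, which will serve for a coarse correction. Let $J=\lceil2\log_2N\rceil$. For each of the twelve gates of a pair, reserve $J$ indices, the twelve sets being disjoint. If $j$ is the $t$-th index reserved for a gate, move $X_j^\pm$ to $(1\pm2^t\tau,1)$ in that gate. The offsets in a gate have total size $O(1/N)$. The $N-12J$ other indices are free.

\medskip\noindent{\bf The prototypes.}
Assume $\mathcal E$, and fix a cluster $A$, its state and a variable. In a switch variable of index $j$, let the switch of index $j$ in $A$ take the role of $P$ in what follows, and treat the true $P$ as an ordinary member. Put $o=(m_P,l_Q)$ and $d_z=d(z,o)$. Let $S$ be the sum of the $d_z$ over the members other than $P$, $Q$ and $Z$.

The function $\Psi(c)=\frac12\sum_{z\in A}d(z,c)^2$ is convex. Consider its derivative at $o$ in a direction $(\alpha,\beta)$. The objects $P$, $Q$ and $Z$ contribute
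$$
d_P(|\alpha|-\beta)+d_Q(|\beta|-\alpha)+d_Z(\alpha+\beta),
$$
and any other member contributes at least $-d_z(|\alpha|+|\beta|)$. So the derivative is at least
\begin{equation} \label{eq:deriv}
\big(d_P-|d_Q-d_Z|-S\big)|\alpha|+\big(d_Q-|d_P-d_Z|-S\big)|\beta| .
\end{equation}
If both coefficients are positive, $o$ is the unique central interval. This is so outside the gates of $A$, because $d_P$, $d_Q$ and $d_Z$ are then $L+O(1)$, and $S\le2N+O(1)$.

Consider the gate $(A,s)$, and let $y$ be the token held by $A$. We have
$$
d_P,\,d_Z=L+o(1),\qquad d_Q=2L-2N-M+o(1),\qquad S=2N+d_y+o(1).
$$
The second coefficient in (\ref{eq:deriv}) is $16N+O(1)$. The first is $M-d_y+o(1)$, which is positive if $y\ne y_s$. When $y=y_s$, denote the first coefficient by $-\Phi_{A,s}$, so that
\begin{equation} \label{eq:Phi}
\Phi_{A,s}=d_Q+S-d_P-d_Z=o(1).
\end{equation}
We will choose settings for which $\Phi_{A,s}>0$. Put $\Delta_{A,s}=\Phi_{A,s}/(N+4)$. At the point $o+(\Delta_{A,s},0)$, the objects $P$ and $Z$ lie strictly to the left and all the others strictly to the right. The derivative of $\Psi$ with respect to the midpoint is $-\Phi_{A,s}+(N+4)\Delta_{A,s}=0$ there, and the derivative in direction $(\alpha,\beta)$ is at least $(16N-O(1))|\beta|$. Hence this point is a minimizer, and all minimizers have the same half-length. Since $\Psi$ is strictly convex in the midpoint, the minimizer is unique.

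Let $o_A$ be the hypercube formed by the points $o$ of all variables. It depends on the setting but not on the state. We have shown that, when $\Phi_{A,s}>0$, the prototype $c(A,s)$ is unique and equal to $o_A$, except for a shift by $(\Delta_{A,s},0)$ in the gate $(A,s)$.

The nominal $o_A$ is $(1,0)$ in the name variable of $A$. In the two switch variables of index $j$ it is $(1,0)$ and $(-1,0)$, in the order given by the switch of $A$. Elsewhere it is $(0,0)$. The nominal value of $D_2(y,o_A)$ is thus the same for all clusters whose list contains the token $y$, and we take it as $D^0(y)$. For the other clusters it is $D^0(y)+2$.

\medskip\noindent{\bf Choice of the settings.}
Put $F_A(y)=D_2(y,o_A)-D^0(y)$. Let $Y$ consist of the twelve numbers $F_A(y_s(A))$, $\Phi_{A,s}$ and of their analogues for $A'$.

In the variable $(j,+)$, let $(m,l)$ be the position of a token $y$, let $\mu_\pm$ be the midpoint of $X_j^\pm$, and let $\lambda$ be the half-length of the object $Q$ of $A$. On $\mathcal E$, changing $\omega_j$ from $+$ to $-$ changes the contribution of this variable to $F_A(y)$ by
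\begin{equation} \label{eq:incr}
\begin{array}{l}
(m-\mu_-+l-\lambda)^2-(\mu_+-m+l-\lambda)^2\\[2pt]
\qquad=(2m-\mu_+-\mu_-)(\mu_+-\mu_-+2l-2\lambda).
\end{array}
\end{equation}
The first factor has nominal value $0$, and the second has nominal value $4$. The variable $(j,-)$ gives an analogous term, with independent noise. The change in $\Phi_{A,s}$ is the value of $m+l$ for $X_j^-$ minus that for $X_j^+$, taken in the gate $(A,s)$. For $A'$ the signs are reversed.

For a free index $j$, define $\tau V_j$ by these polynomial formulas, also outside $\mathcal E$. Each $V_j$ involves a bounded number of noise terms, and different indices involve disjoint sets of terms. Single out the midpoints of the twelve tokens in variable $(j,+)$, and the midpoints of $X_j^-$ in the twelve gates. With probability bounded below, all the other noise terms in $V_j$ have modulus at most $\tau$. Condition on such values. Since (\ref{eq:incr}) is affine in $m$, the $24$ entries of $V_j$ are then independent Gaussian variables, with bounded means and with standard deviations between $1$ and $9$. This proves (S1).

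For (S2), start from the setting $(+,\dots,+)$ and assume $\mathcal E$. Let $y$ be in the list of $A$. In each switch variable, its distance to $o_A$ is $2$ plus a signed sum of four noise terms. Among the other variables, only $O(1)$ have a nonzero nominal distance, and each contributes $O(\rho)$ to $F_A(y)$. The rest contribute $O(\rho^2)$ each. So $F_A(y)$ is a centered Gaussian variable of variance $O(N\tau^2)$, up to an error $O(\rho+N\rho^2)=o(N\tau)$. It is therefore likely that $|F_A(y)|\le\theta N\tau/4$.

By (\ref{eq:Phi}), $\Phi_{A,s}$ is the sum of an offset part $\sum_{t=1}^J\pm2^t\tau$ and of a noise part of size $O(N\rho)=o(N^2\tau)$. The possible offset parts come within $2\tau$ of every point of $[-N^2\tau,N^2\tau]$. Choose the reserved signs so as to cancel, to this accuracy, the twelve noise parts computed at $(+,\dots,+)$. Changing these $12J$ signs alters each noise part and each $F_A(y)$ by $O(\rho\log N)=o(N\tau)$. This proves (S2).

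It is thus likely that some settings give
\begin{equation} \label{eq:target}
|F_A(y_s)-f_s\eps_i|\le\frac\eps N,\qquad
\Big|\Phi_{A,s}-\frac{(N+4)g_s\eps_i}{2M}\Big|\le\frac\eps N
\end{equation}
for all $s$ and all clusters $A$, where $i$ is the level of $A$. Indeed, these targets are $O(\tau)$. In particular $\Phi_{A,s}>0$, and $\Delta_{A,s}=(1+o(1))\,g_s\eps_i/(2M)$.

\medskip\noindent{\bf Conditions (H1) and (H2).}
The shift in the gate $(A,s)$ changes the squared distances of $y_s$ and $y_{s+1}$ by
$$
-\big(1+o(1)\big)g_s\eps_i\qquad\mbox{and}\qquad-\big(1-1/M+o(1)\big)g_s\eps_i
$$
respectively, and that of any other token by $o(\eps_i)$. As $g_s/M\le10^{-3}$, (H1) follows from (\ref{eq:table}) and (\ref{eq:target}). The four other tokens in the list of $A$ have level at most $i+1$, and excess at least $93\eps_i>11\eps_{i+1}$.

There are $O(N)$ variables and all coordinates are $O(N)$. So every distance $D_2(z,c(A,s))$ is within $O(N^2\rho)=o(1)$ of the nominal value of $D_2(z,o_A)$. The tokens outside the list of $A$ thus have excess $2+o(1)$, which completes (H2).

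\medskip\noindent{\bf Condition (H3).}
By the last estimate, it suffices to show that an object $z$ attached to $A$ is nominally nearer to $o_A$ than to $o_B$ by at least $2$. The gates contribute equally to both distances. So do the two switch variables of index $j$, unless $z$ is a switch of index $j$. They then contribute $2L^2$ or $2(L+2)^2$, the former for $A$ and the latter for $A'$.

If $z$ is a switch and $B=A'$, the name variables contribute equally and we are done. Otherwise $z$ is translated in the name variable of $A$ and not in that of $B$. These two variables then favor $A$ by $4L+2$ if $z=P$, and by $2$ if $z$ is $Q$, $Z$ or a switch. This proves (H3).

\medskip\noindent
{\it Proof of Theorem \ref{th:main}: }
For each value of $p$, we have built data with $K\le k$ and $n\le K(2N+4)\le k^2$. It is likely that some settings satisfy (H1)--(H3), with unique prototypes when $p=2$. Lemma \ref{lem:counter} then gives $T\ge2^h$. Both $h$ and $N$ are at least a constant multiple of $k$. \cqfd

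\section{Upper bounds for medians} \label{sec:upper}

We return to $p=1$. After perturbation, the $2nk$ scalar coordinates of the data are independent, with densities at most $1/\sigma$. Let $R$ be the sum of the sample ranges of the $2k$ coordinates. The criterion is at most $nR$ after the first representation step. For $n\ge2$, the standard bound on Gaussian maxima gives
\begin{equation} \label{eq:R}
(\E R^3)^{1/3}=O\big(k(1+\sigma\sqrt{\log n})\big).
\end{equation}

\begin{theorem} \label{th:lower}
For the $L_1$ combination of Hausdorff distances with the lower median, and for all data, all $K$ and all $\sigma>0$,
$$
\E\,T=O\Big(n^3k^2\big(\sigma^{-1}+\sqrt{\log n}\big)\Big).
$$
\end{theorem}
{\it Proof: }
To the left of the lower median of $z_1,\dots,z_r$, the function $t\mapsto\sum_i|z_i-t|$ has slope at most $-1$. So when a coordinate of a prototype increases by $\delta$, its contribution to the criterion decreases by at least $\delta$. Over a whole run, the increases therefore total at most $nR$. Since each coordinate remains within its sample range, the decreases total at most $nR+KR$. The total movement of the prototypes is at most $3nR$.

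Call {\it gap} the distance between the values of two objects in one coordinate. There are at most $n^2k$ gaps, almost surely positive and distinct. Let $\delta_2$ be the second smallest. Call the passage from one iteration to the next {\it small} if no cluster disappears and no coordinate of a prototype moves by $\delta_2$ or more. At most $n+3nR/\delta_2$ passages are not small.

A lower median is the value of a member of the cluster. In a series of small passages, the only moves are thus between the two values which form the smallest gap, and at most two prototypes can make them. So the series contains at most four different systems of prototypes. No system occurs twice, because it determines the value of the criterion after allocation, and this value strictly decreases. Hence
$$
T\le4\,(1+n+3nR/\delta_2).
$$

Given two different gaps, each involves a variable which the other does not. Conditioning on the remaining variables, both are at most $t$ with probability at most $(2t/\sigma)^2$. It follows that $\Prob(\delta_2\le t)\le(2n^2kt/\sigma)^2$, and so $(\E\,\delta_2^{-3/2})^{2/3}=O(n^2k/\sigma)$. H\"older's inequality and (\ref{eq:R}) give the result. \cqfd

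\medskip
For the usual median, a union bound shows that the exponent in Theorem \ref{th:main} is optimal up to a factor $\log k$, when $n$ and $1/\sigma$ are polynomial in $k$.

\begin{theorem}
For the $L_1$ combination of Hausdorff distances with the usual median, $n\ge2$ and $\sigma\le1$, we have $T\le n^{O(k)}/\sigma$ with probability at least $1-1/n$.
\end{theorem}
{\it Proof: }
Each coordinate of a prototype is the average of two data values, possibly equal. The gain $D_1(x,c)-D_1(x,c')$ of a reallocation is therefore the value of one of at most $H=n^{8k+1}2^{4k}$ fixed linear forms in the data, with coefficients in $\frac12\Z$. Each nonzero form has density at most $2/\sigma$. With probability at least $1-1/(2n)$, all gains thus exceed $\sigma/(4nH)$, and then $T\le4n^2HR/\sigma$. By Markov's inequality, $R\le2n\,\E R$ with probability at least $1-1/(2n)$. \cqfd

\section{Concluding remarks} \label{sec:conclu}

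Exact prototypes make the criterion decrease, but they do not bring with them the smoothed guarantee known for $K$-means. In terms of the bounds of two intervals $[a,b]$ and $[a',b']$, replacing the sum of $(a-a')^2$ and $(b-b')^2$ by their maximum is enough to lose it. For the $L_1$ criterion, the guarantee is restored by the lower median, which minimizes the same criterion at the same computational cost. The proofs for $p=1$ use only the city-block distance on $\R^{2k}$. They apply also to ordinary $K$-medians, and to the non-adaptive city-block algorithm of De Souza and De Carvalho (2004).

Theorem \ref{th:main} concerns the longest run, which is the quantity bounded in the $K$-means theorem and in Theorem \ref{th:lower}. Its initial partition depends on the perturbed data. We do not know whether a random initialization, or one fixed before the perturbation, can also give superpolynomial runs. Most gains along the long run are exponentially small, so an implementation with a stopping tolerance would end earlier, at a partition which is not stable.

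Finally, the number of iterations remains open for noise of constant size with the usual median or with $p=2$, and for the Hausdorff distance between hypercubes viewed as subsets of $\R^k$.

\appendix
\section*{Appendix: Proof of Lemma \ref{lem:sum}}

We follow the volume argument of Lueker (1998); see also Da Cunha et al.\ (2022), and Becchetti et al.\ (2022) for other multidimensional statements. The first $N_1=\lfloor N/4\rfloor$ vectors serve to approximate the points of $B=[-1,1]^q$. The others bring the target into $B$.

\begin{enumerate}
\item Put $\eta=e^{-\kappa N_1/(4q)}$, $U_0=[-\eta,\eta]^q$ and
$$
U_j=U_{j-1}\cup\big((U_{j-1}+V_j)\cap B\big).
$$
Every point of $U_j$ is within $\eta$ of a subset sum of $V_1,\dots,V_j$. Let $a_j=2^{-q}{\rm vol}(U_j)$, so that $a_{j-1}\le a_j\le2a_{j-1}$. Given the first $j-1$ vectors, a point of $B\setminus U_{j-1}$ belongs to $U_j$ with probability at least $\kappa2^qa_{j-1}$. The conditional expectation of $a_j-a_{j-1}$ is thus at least $2\kappa a_{j-1}(1-a_{j-1})$.

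\item Let $\phi_j=(1-a_j)/a_j$. Since
$$
\phi_{j-1}-\phi_j=\frac{a_j-a_{j-1}}{a_ja_{j-1}}\ge\frac{a_j-a_{j-1}}{2a_{j-1}^2},
$$
we get $\E\phi_j\le(1-\kappa)\E\phi_{j-1}$, and $\E\phi_{N_1}\le\eta^{-q}e^{-\kappa N_1}$. By Markov's inequality,
$$
\Prob\big({\rm vol}(B\setminus U_{N_1})\ge\eta^q\big)\le2^q\eta^{-2q}e^{-\kappa N_1}=2^qe^{-\kappa N_1/2}.
$$
The $\eta$-neighborhood of a point of $B$ meets $B$ in a volume at least $\eta^q$. Outside the above event it therefore meets $U_{N_1}$, and every point of $B$ is within $2\eta$ of a subset sum.

\item At least $N/4$ vectors remain. Each falls into any given one of the $2^q$ boxes $\prod_{i=1}^q\pm[1/2,1]$ with probability at least $\kappa2^{-q}$. By the Chernoff bound, with probability $1-e^{-\Omega(N)}$, every box contains at least $\kappa2^{-q-3}N$ of them. Given $z\notin B$, subtract an unused vector from a box whose signs agree with those of $z$. The result has norm at most $\max(1,\|z\|-1/2)$. If $\|z\|\le\kappa2^{-q-4}N$, repeating this operation leads into $B$ before any box is exhausted.
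\end{enumerate}
Combining steps 2 and 3 proves the lemma for a small enough $\theta$. \cqfd

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em \itemindent-1.5em \itemsep0pt}
\item Arthur, D., Manthey, B., R\"oglin, H. (2011). Smoothed analysis of the $k$-means method. {\it J. ACM} 58(5). Preprint arXiv:0904.1113.
\item Arthur, D., Vassilvitskii, S. (2006). How slow is the $k$-means method? {\it Proc. 22nd Symposium on Computational Geometry}.
\item Becchetti, L., Da Cunha, A., Clementi, A., D'Amore, F., Lesfari, H., Natale, E., Trevisan, L. (2022). On the multidimensional random subset sum problem. Preprint.
\item Chavent, M., Lechevallier, Y. (2002). Dynamical clustering of interval data: optimization of an adequacy criterion based on Hausdorff distance. In {\it Classification, Clustering, and Data Analysis}, Springer.
\item Chavent, M., Saracco, J. (2008). On central tendency and dispersion measures for intervals and hypercubes. arXiv:0804.2247.
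\item Christ, M., Yannakakis, M. (2023). The smoothed complexity of policy iteration for Markov decision processes. {\it Proc. 55th ACM Symposium on Theory of Computing}.
\item Da Cunha, A., D'Amore, F., Giroire, F., Lesfari, H., Natale, E., Viennot, L. (2022). Revisiting the random subset sum problem. arXiv:2204.13929.
\item De Carvalho, F., Brito, P., Bock, H.-H. (2006). Dynamic clustering for interval data based on $L_2$ distance. {\it Computational Statistics} 21.
\item De Souza, R., De Carvalho, F. (2004). Clustering of interval data based on city-block distances. {\it Pattern Recognition Letters} 25.
\item Diday, E., Simon, J. C. (1976). Clustering analysis. In {\it Digital Pattern Recognition}, Springer.
\item Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. {\it Random Structures and Algorithms} 12, 51--62.
\item Manthey, B., R\"oglin, H. (2013). Worst-case and smoothed analysis of $k$-means clustering with Bregman divergences. {\it J. Computational Geometry} 4.
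\item Manthey, B., van Rhijn, J. (2023). Worst-case and smoothed analysis of the Hartigan--Wong method for $k$-means clustering. arXiv:2309.10368.
\item Michel, L., Scott, A. (2024). Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.
\item Spielman, D. A., Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. {\it J. ACM} 51(3).
\item Vattani, A. (2011). $k$-means requires exponentially many iterations even in the plane. {\it Discrete and Computational Geometry} 45.
\end{list}}

\end{document}
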